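# On the Other Optima of Sparse Autoencoders: Combinatorial Designs under Extreme Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse autoencoders (SAEs) are trained in the hope that their latents separate superposed features. Cui et al. (2026) argue that this hope is justified when features are extremely sparse and interfere non-positively, because the ground truth is then the unique optimum. We ask what else is optimal in this limit, and find combinatorial designs. We characterize all minimum-norm solutions, which are also the solutions selected by weight decay. For $q$ regular polygons of $q$ features each, with one latent per feature, the ground truth is the only such solution if and only if there is no projective plane of order $q$. With fewer latents, polysemanticity is forced: an SAE less than 1% too narrow can have vanishing monosemanticity at every global minimum. Rare co-occurrences of features can break the tie against the ground truth even at the correct width, and so can reweighting the loss. Together with small weight decay, however, they restore recovery whenever there are enough latents and at most one antipodal pair of features.

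## 1 Introduction

Neurons of large models often respond to several unrelated concepts. The *superposition* hypothesis attributes this to models storing more features than they have dimensions. In toy models, the stored features arrange themselves into mutually orthogonal digons and polygons (Elhage et al., 2022). Sparse autoencoders are a standard tool for undoing superposition (Cunningham et al., 2023).

Cui et al. (2026) study a tied, bias-free ReLU SAE on this geometry. They show that under extreme sparsity, copying the true feature directions is optimal. Their Theorem 3 adds that this solution is unique when the width equals the number of features. Its proof treats the $2\times2$ identity matrix, and the statement already fails for the $3\times3$ identity (Example 1). This leads to our question: *Which SAEs, other than the ground truth, are optimal under extreme sparsity?*

The answer comes from the polygons themselves. The vertices of a regular polygon sum to zero. A latent can therefore mix one feature from each of many polygons, provided that the unwanted features cancel in the decoder. The condition for this cancellation is a weighted form of the definition of an orthogonal array.

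Our contributions are the following.

- We give a closed form for the optima under weight decay, for every superposition matrix with non-positive interference (Theorem 1). Their uniqueness depends on the existence of projective planes (Theorem 2).
- We prove a sharp bound on monosemanticity in terms of width, and a dimension-free version for the original loss at finite sparsity (Theorems 3 and 4). The narrowest perfect SAEs for digons are exactly the Hadamard matrices.
- We show that the ground truth can be strictly suboptimal at the correct width, however sparse the features are (Theorem 5). We then prove a recovery theorem that replaces the uniqueness claim (Theorem 6).

## 2 Related Works

### 2.1 Feature Recovery by SAEs

Rangamani et al. (2018) and Nguyen et al. (2019) analyze tied autoencoders near the true dictionary. O'Neill et al. (2025) show that an SAE encoder cannot perform exact sparse inference. Tang et al. (2025) study non-identifiability and spurious minima in sparse dictionary learning. Dorrell (2026) and Mencattini et al. (2026) study what optimality imposes on sparse codes. For narrow SAEs, Chanin et al. (2025) show that correlated features are mixed, and Lee et al. (2026) analyze a sparse limit in which features are partitioned among latents.

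Our setting is that of Cui et al. (2026). The features are independent, and the mixing we find costs no reconstruction error in the limit. We are not aware of an earlier connection between these optima and combinatorial designs.

### 2.2 Combinatorial Designs

Orthogonal arrays go back to Plackett and Burman (1946) and Rao (1947). Their links to Hadamard matrices and finite planes are classical (Hedayat et al., 1999). We also use the completion of a net to a plane (see Bruck, 1963) and a finite-field construction of generalized weighing matrices (see Berman, 1978).

None of these constructions is ours, and we include their short verifications for completeness. Our contribution is to show that the SAE objective produces these objects and, in several cases, nothing else.

## 3 Preliminaries & Mathematical Formulations

**Notations.** There are $n$ features, $n_p$ input dimensions and $n_m$ latents. The superposition matrix $W_p\in\mathbb R^{n_p\times n}$ has rank $n_p$ and columns $a_i$. The SAE matrix $W_m\in\mathbb R^{n_m\times n_p}$ has rows $w_l$. We write $\sigma$ for ReLU and $\|\cdot\|$ for the Euclidean or Frobenius norm.

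**Ground truth features.** The coordinates of $x\in\mathbb R^n$ are independent. Each is $0$ with probability $S\in(0,1)$, and otherwise a copy of a random amplitude $\xi>0$ with $\mathbb E\xi^2=1$. We write $\xi'$ for an independent copy. The input is $x_p=W_px$.

**Superposition geometry.** Throughout, the $a_i$ are unit vectors and $G=W_p^\top W_p$ has non-positive off-diagonal entries. A *block* is a connected component of the graph that joins $i$ and $j$ when $G_{ij}\ne0$. A *polygon* is a linearly dependent block, and a *digon* is a polygon $\{a,-a\}$. By Lemma 1 in the appendix, $\ker W_p$ has a basis with one vector $h_B$ for each polygon $B$, positive on $B$ and zero elsewhere.

A *regular $q$-gon* has $q\ge2$ features with pairwise inner products $-1/(q-1)$, so geometrically it is a regular simplex. If $W_p$ consists of $k$ regular $q$-gons, then
$$n=kq,\qquad n_p=k(q-1),\qquad W_pW_p^\top=\tfrac{q}{q-1}I .$$

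**SAE losses.** The loss of Cui et al. is
$$\mathcal L_{\rm SAE}(W_m)=\mathbb E\|x_p-W_m^\top\sigma(W_mx_p)\|^2 .$$
Their reweighted loss $\mathcal L_{\rm WSAE}$ multiplies the residual by a positive diagonal matrix $\Gamma$. Put $\varepsilon=(1-S)/S$. Grouping inputs by the number of active features, as in Elhage et al. (2022), gives
$$\frac{\mathcal L_{\rm SAE}}{\varepsilon S^n}=\mathcal L_1+\varepsilon\mathcal L_2+\dots+\varepsilon^{n-1}\mathcal L_n,\qquad \mathcal L_1=\|W_p-W_m^\top\sigma(W_mW_p)\|^2. \tag{1}$$
Here $\mathcal L_t$ sums the expected error over all supports of size $t$. It is continuous, non-negative and independent of $S$. The extreme sparsity theorems of Cui et al. concern $\mathcal L_1$, and we call $W_m$ *perfect* if $\mathcal L_1(W_m)=0$. With weight decay $\lambda\in[0,2)$, the objective and its limit as $S\to1$ are
$$\mathcal J_{S,\lambda}=\frac{\mathcal L_{\rm SAE}}{\varepsilon S^n}+\lambda\|W_m\|^2,\qquad \mathcal J_\lambda=\mathcal L_1+\lambda\|W_m\|^2 .$$

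**Monosemanticity.** We measure recovery by
$$\mu(W_m)=\frac{\sum_l\max_i\sigma(w_l^\top a_i)^2}{\sum_l\|w_l\|^2}\in[0,1],\qquad \mu(0)=0 .$$
This is a norm-weighted average of the squared cosine between a latent and its best matching feature. It equals $1$ when every latent is a true feature, even if some features have no latent.

## 4 Theoretical Results

Section 4.1 derives the closed form. Section 4.2 applies it when $n_m=n$, and Section 4.3 when $n_m<n$. Section 4.4 studies how ties are broken when $S<1$. The proofs are in Appendix A.

### 4.1 The Optimal SAEs Are Weighted Orthogonal Arrays

Perfect reconstruction alone does not identify the features.

**Example 1 (Complementary latents).** For $W_p=I_3$, the matrix $W_m=(\mathbf 1\mathbf 1^\top-2I)/\sqrt2$ is perfect, because $(\mathbf 1\mathbf 1^\top-2I)(\mathbf 1\mathbf 1^\top-I)=2I$. For one regular $q$-gon with $q\ge3$, the matrix $W_m=-\sqrt{q-1}\,W_p^\top$ is perfect, because $a_i=-\sum_{j\ne i}a_j$. In both cases $n_m=n$, and each latent fires on every feature but one.

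These solutions have larger norm than $W_p^\top$, so weight decay removes them. To describe the solutions that remain, call an entrywise non-negative matrix $P\in\mathbb R^{n_m\times n}$ a *mixing array* if
$$P^\top P=I+\sum_{B\ne B'}c_{BB'}\,h_Bh_{B'}^\top \tag{2}$$
for some numbers $c_{BB'}$, where the sum runs over ordered pairs of distinct polygons.

Call $P$ *pure* if $P^\top P=I$. In that case each row of $PW_p^\top$ is a non-negative multiple of one feature, and every feature appears. So pure arrays describe the ground truth up to splitting a latent into parallel copies. When $n_m=n$, they are the permutation matrices.

**Theorem 1 (Closed form of the optima).** *Every perfect SAE has $\|W_m\|^2\ge n$, with equality exactly for the matrices $W_m=PW_p^\top$ with $P$ a mixing array. Moreover, for $\lambda\in(0,2)$ and every $W_m$,*
$$\mathcal J_\lambda(W_m)\ge n(\lambda-\lambda^2/4),$$
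*with equality if and only if $W_m=\sqrt{1-\lambda/2}\;PW_p^\top$ for a mixing array $P$.*

Theorem 1 gives all optima at every width that admits a mixing array, which includes all $n_m\ge n$. If there is at most one polygon, every mixing array is pure.

With several polygons, other arrays appear. An *orthogonal array* is an $N\times k$ table of $q$ symbols in which each column contains all symbols equally often, and any two columns contain all ordered pairs equally often. Consider $k$ regular $q$-gons, and read row $l$ of the table as selecting one feature from each. Set $P_{li}=\sqrt{q/N}$ for the selected features and $P_{li}=0$ otherwise. Then (2) holds.

**Example 2 (Twelve features, nine latents).** Take four regular triangles with features $a_{b,s}$, where $b\in\{1,2,3,4\}$ and $s\in\mathbb Z_3$. For $(u,v)\in\mathbb Z_3^2$, let
$$w_{u,v}=\tfrac1{\sqrt3}\,(a_{1,u}+a_{2,v}+a_{3,u+v}+a_{4,u+2v}).$$
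The input $a_{1,0}$ activates the three latents with $u=0$, each at level $1/\sqrt3$. Their sum contains every vertex of the other triangles once, so the output is exactly $a_{1,0}$. The same holds for all twelve features.

### 4.2 Uniqueness Depends on Projective Planes

We first take one latent per feature, as in the uniqueness claim of Cui et al. We say that the ground truth is *identified* if every minimizer of $\mathcal J_\lambda$ is a row permutation of $\sqrt{1-\lambda/2}\,W_p^\top$.

**Theorem 2 (Uniqueness and finite planes).** *Let $W_p$ consist of $k$ regular $q$-gons, with $n_m=n$ and $\lambda\in(0,2)$.*

1. *If $k<q$, the ground truth is identified.*
2. *If $k=q$, it is identified if and only if there is no projective plane of order $q$.*
3. *Let $\ell\equiv1\pmod q$ be a prime power. If $k\ge\ell+1$, it is not identified. For $k=\ell+1$, some minimizer has cosine at most $1/\sqrt\ell$ between every latent and every feature.*

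Projective planes exist for all prime power orders. None exists when $q\equiv1,2\pmod4$ is not a sum of two squares (Bruck and Ryser, 1949), or when $q=10$ (Lam et al., 1989). So for $k=q$, uniqueness fails at $q=2,3,4,5,7,8,9,11$ and holds at $q=6,10,14$. Deciding it at $q=12$ means deciding whether a plane of order 12 exists. By part 3 and Dirichlet's theorem, for every $q$ uniqueness fails once there are enough polygons.

### 4.3 Slightly Narrow SAEs Lose All Monosemanticity

When $n_m<n$, one might expect an SAE to learn $n_m$ features and omit the rest. This is suboptimal whenever a mixing array fits in the available width.

An orthogonal array is *saturated* if $N=1+k(q-1)$, so that it uses only $n_p+1$ latents. For a prime power $q$, such arrays exist whenever $k=(q^t-1)/(q-1)$. One evaluates $k$ pairwise non-proportional linear forms at the points of $\mathbb F_q^t$.

**Theorem 3 (Sharp width bound).** *Let $W_p$ consist of $k$ regular $q$-gons, and let $P$ be a mixing array with $n_m=n_p+r$ rows. Then $r\ge1$ and*
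$$\mu(PW_p^\top)\le\frac rk=\frac{n_m-n_p}{n-n_p}.$$
*Equality holds for direct sums of $r$ saturated orthogonal arrays. If $r=1$, then $P$ comes from a saturated orthogonal array.*

Theorem 3 shows that only the latents beyond the input dimension contribute to monosemanticity. For digons, it has an exact consequence for the original loss, without weight decay.

**Corollary 1 (Hadamard matrices).** *Let $W_p=(I,-I)$ and $n_m=n_p+1$. Then $\min\mathcal L_{\rm SAE}=o(1-S)$ as $S\to1$ if and only if a Hadamard matrix of order $n_m$ exists. In that case, $(\mathbf 1,\sqrt{n_m/2}\,W_m)$ is a Hadamard matrix for every limit point $W_m$ of global minimizers.*

So a formula for the optimal SAE loss at all widths $n_m>n_p$ would decide the Hadamard conjecture. The loss of monosemanticity, however, needs neither special dimensions nor the limit $S\to1$.

**Theorem 4 (Collapse at finite sparsity).** *Let $W_p$ consist of $k$ regular $q$-gons, with $q$ a prime power. Let $\lambda\in[0,2)$ and $n_m=n_p+r$ with $r\ge q(1+\log_qk)$. Every global minimizer of $\mathcal J_{S,\lambda}$ satisfies*
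$$\mu(W_m)\le C\Big(\frac rk+\sqrt{n(1-S)}\Big),$$
*where $C$ depends only on $q$ and $\lambda$.*

The case $\lambda=0$ is the loss of Cui et al., and $n(1-S)$ is the expected number of active features. For example, take $q=101$ and the smallest allowed $r$. No interference exceeds $0.01$ in magnitude, and $n_m>0.99n$. Yet $\mu\to0$ at every global minimum as $k\to\infty$ with $n(1-S)\to0$.

### 4.4 Breaking the Ties, and a Remedy

When $S<1$, the term $\mathcal L_2$ in (1) distinguishes between perfect SAEs. It need not favor the ground truth. An SAE can compress some polygons into a design and use the freed latents to reduce feature shrinking elsewhere.

**Theorem 5 (Failure at the correct width).** *Let $n_m=n$, and consider either of the following settings.*

*(a) The loss is $\mathcal L_{\rm SAE}$ and $\mathbb E\min(\xi,\xi')^2<1/6$. The matrix $W_p$ consists of three digons and two copies of the polygon $\{e_1,\dots,e_d,-\mathbf 1/\sqrt d\}$, with $d$ sufficiently large.*

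*(b) The loss is $\mathcal L_{\rm WSAE}$ and $\xi$ is arbitrary. The matrix $W_p$ consists of four regular triangles on coordinates of weight $1$, and five regular 4-gons on coordinates of weight $\gamma\le1/8$.*

*Then there are $\eta>0$ and a perfect $W^\circ$ with the following property. For all $S$ sufficiently close to $1$, every $W_m$ within distance $\eta$ of a row permutation of $W_p^\top$ has loss more than $1+\eta$ times that of $W^\circ$.*

Standard log-normal amplitudes, rescaled to unit second moment, satisfy (a). For them $\mathbb E\min(\xi,\xi')^2=2\Phi(-\sqrt2)<0.158$, where $\Phi$ is the normal distribution function. The weights in (b) follow the principle of Cui et al. that more polysemantic dimensions should receive smaller weights.

So neither weight decay nor the term $\mathcal L_2$ identifies the features alone. Together they do.

**Theorem 6 (Recovery).** *Let $n_m\ge n$, and suppose that $W_p$ has at most one digon. Let $\mathcal M_\lambda$ be the set of limit points, as $S\to1$, of global minimizers of $\mathcal J_{S,\lambda}$.*

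1. *Every limit point of $\mathcal M_\lambda$ as $\lambda\downarrow0$ equals $PW_p^\top$ with $P$ pure.*
2. *If all polygons are regular, then for each $\lambda\in(0,2)$, every element of $\mathcal M_\lambda$ equals $\sqrt{1-\lambda/2}\,PW_p^\top$ with $P$ pure.*

Theorem 6 holds for every amplitude law and for arbitrarily wide SAEs. The restriction on digons is needed. If there are two digons, rotating their four latents in their common plane changes neither the norm nor the output on any input.

## 5 Conclusion

Under extreme sparsity, the ground truth is one member of a family of optimal SAEs described by weighted orthogonal arrays. This family ties uniqueness to projective planes, ties the smallest width to Hadamard matrices, and makes slightly narrow SAEs polysemantic. With enough latents and at most one digon, weight decay combined with rare co-occurrences recovers the features.

Our results concern global minima of tied, bias-free ReLU SAEs. They do not address training dynamics or an $\ell_1$ penalty. We also leave open whether $\mathcal L_2$ alone selects the ground truth when the loss is unweighted, $n_m=n$, all polygons are regular and at most one is a digon.

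## References

- G. Berman. Families of generalized weighing matrices. *Canad. J. Math.*, 1978.
- R. H. Bruck. Finite nets II: Uniqueness and imbedding. *Pacific J. Math.*, 1963.
- R. H. Bruck and H. J. Ryser. The nonexistence of certain finite projective planes. *Canad. J. Math.*, 1949.
- D. Chanin, T. Dulka and A. Garriga-Alonso. Feature hedging: Correlated features break narrow sparse autoencoders. arXiv:2505.11756, 2025.
- J. Cui, Q. Zhang, Y. Wang and Y. Wang. On the limits of sparse autoencoders: A theoretical framework and reweighted remedy. *ICLR*, 2026. arXiv:2506.15963.
- H. Cunningham et al. Sparse autoencoders find highly interpretable features in language models. arXiv:2309.08600, 2023.
- W. Dorrell. How optimality structures sparse dictionaries: Theory for interpreting SAE representations. arXiv:2606.02385, 2026.
- N. Elhage et al. Toy models of superposition. *Transformer Circuits Thread*, 2022.
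- A. S. Hedayat, N. J. A. Sloane and J. Stufken. *Orthogonal Arrays: Theory and Applications*. Springer, 1999.
- C. W. H. Lam, L. Thiel and S. Swiercz. The non-existence of finite projective planes of order 10. *Canad. J. Math.*, 1989.
- C. Lee, J. Kwon, K. Min and J. Sohn. Same concept, different directions: Cross-modal feature heterogeneity in sparse autoencoders. arXiv:2606.29888, 2026.
- T. Mencattini, F. Montagna and F. Locatello. The rate-distortion-polysemanticity tradeoff in SAEs. arXiv:2605.14694, 2026.
- T. V. Nguyen, R. K. W. Wong and C. Hegde. On the dynamics of gradient descent for autoencoders. *AISTATS*, 2019.
- C. O'Neill, A. Gumran and D. Klindt. Compute optimal inference and provable amortisation gap in sparse autoencoders. *ICML*, 2025.
- R. L. Plackett and J. P. Burman. The design of optimum multifactorial experiments. *Biometrika*, 1946.
- A. Rangamani et al. Sparse coding and autoencoders. *ISIT*, 2018.
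- C. R. Rao. Factorial experiments derivable from combinatorial arrangements of arrays. *J. Roy. Statist. Soc. Suppl.*, 1947.
- Y. Tang et al. A unified theory of sparse dictionary learning in mechanistic interpretability: Piecewise biconvexity and spurious minima. arXiv preprint, 2025.

## A Proofs

We abbreviate $A=W_p$, $W=W_m$ and $c=\sqrt{1-\lambda/2}$. The first two lemmas are standard.

**Lemma 1.** *The kernel of $A$ has a basis $(h_B)$ as described in Section 3. If $G_{ij}=-1$, then $\{i,j\}$ is a block.*

*Proof.* Blocks span orthogonal subspaces, so the kernel splits over blocks. Let $h=h_+-h_-$ be a kernel vector supported on one block, written in positive and negative parts. Then $\|Ah_+\|^2=h_+^\top Gh_-\le0$, so both parts lie in the kernel.

If a non-negative kernel vector $g$ vanishes at $i$, then $(Gg)_i=0$ forces it to vanish at every neighbor of $i$, and hence on the whole block. So $h$ is strictly positive, strictly negative or zero on the block. A space of such vectors has dimension at most one.

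Finally, if $a_j=-a_i$, a vector with non-positive inner product with both is orthogonal to both. ∎

**Lemma 2.** *Suppose that $\lambda>0$ or that all blocks are polygons. Then $\mathcal J_\lambda$ and $\mathcal J_{S,\lambda}$ attain their minima. The minimizers of $\mathcal J_{S,\lambda}$ stay bounded as $S\to1$, and each limit point minimizes $\mathcal L_2$ over $\arg\min\mathcal J_\lambda$.*

*Proof.* We first check that $\mathcal J_\lambda$ is coercive, which is clear for $\lambda>0$. If all blocks are polygons, then $\sigma(A^\top w)=0$ implies $A^\top w=0$, and so $w=0$. Hence $z=\|\sigma(WA)\|^2$ is at least a positive constant times $\|W\|^2$. Pairing the residual matrix with $A$ gives $\mathcal L_1\ge(n-z)^2/n$, as required.

Let $W_S$ minimize $\mathcal J_{S,\lambda}$, and let $W^*$ be any minimizer of $\mathcal J_\lambda$. By (1),
$$\mathcal J_\lambda(W_S)+\varepsilon\mathcal L_2(W_S)\le\mathcal J_\lambda(W^*)+\varepsilon\mathcal L_2(W^*)+O(\varepsilon^2).$$
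Thus $\mathcal J_\lambda(W_S)\to\min\mathcal J_\lambda$ and $\mathcal L_2(W_S)\le\mathcal L_2(W^*)+O(\varepsilon)$. ∎

### A.1 Proofs Related to Section 4.1

*Proof of Theorem 1.* Let $Z=\sigma(WA)$ and $z=\|Z\|^2$. Since $t\sigma(t)=\sigma(t)^2$, we have $z=\langle A,W^\top Z\rangle=\langle W,ZA^\top\rangle$. Expanding squares gives
$$\|W\|^2-z=\|W-ZA^\top\|^2+\langle I-G,Z^\top Z\rangle, \tag{3}$$
$$\mathcal J_\lambda(W)=n(\lambda-\lambda^2/4)+\|c^2A-W^\top Z\|^2+\lambda(\|W\|^2-z). \tag{4}$$
Both $I-G$ and $Z^\top Z$ are entrywise non-negative, so $\|W\|^2\ge z$. A perfect SAE has $z=n$. This proves both inequalities.

Suppose equality holds in either one, taking $c=1$ for the first. Then
$$W^\top Z=c^2A,\qquad W=ZA^\top,\qquad \langle I-G,Z^\top Z\rangle=0. \tag{5}$$
Put $P=Z/c$. Then $W=cPA^\top$ and $A(P^\top P-I)=0$. A symmetric matrix with columns in $\ker A$ has the form $\sum_{B,B'}c_{BB'}h_Bh_{B'}^\top$. The off-diagonal entries of $P^\top P$ are non-negative, so $c_{BB}\ge0$. The last condition in (5) reads $\sum_Bc_{BB}\|h_B\|^2=0$. Hence all $c_{BB}$ vanish, and (2) holds.

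Conversely, let $P$ be a mixing array and $W=cPA^\top$. Columns of $P$ in the same block are orthonormal and non-negative. Therefore
$$\text{each row of }P\text{ has at most one nonzero entry in each block.} \tag{6}$$
It follows that $\sigma(PG)=P$, so $Z=cP$. Now (2) gives $AP^\top P=A$ and $\langle I-G,P^\top P\rangle=0$, which yields (5). ∎

We record two consequences for $W=PA^\top$. First, $W^\top W=AA^\top$. Second, if $y$ lies in the span of one block, then (6) gives $\sigma(PA^\top y)=P\sigma(A^\top y)$, so
$$W^\top\sigma(Wy)=A\sigma(A^\top y). \tag{7}$$
On such inputs, every mixing array has the same output as the ground truth.

### A.2 Proofs Related to Section 4.2

*Proof of Theorem 2.* By Theorem 1, the ground truth is identified exactly when every mixing array with $n$ rows is pure.

Say that two blocks *share a row* if some row of $P$ has a nonzero entry in both. By (2), they are then polygons $B,B'$ with $c_{BB'}>0$. So each of the $q^2$ pairs in $B\times B'$ occurs in some row, and by (6) these rows are distinct. An array that is not pure therefore has at least $q^2$ rows. This proves part 1.

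*Part 2.* Let $k=q$, and suppose that $B$ and $B'$ share a row. There are only $q^2$ rows, so $B$ has an entry in every row. Every other polygon then shares a row with $B$, and likewise has an entry in every row. Hence any two polygons share a row, and each pair of their features occurs exactly once.

Call the rows *points* and the column supports *lines*. We have $q$ partitions of $q^2$ points into lines of size $q$, and lines from different partitions meet exactly once. Call two distinct points *joined* if they lie on a common line. A point $u$ is joined to $q(q-1)$ others, so it is not joined to exactly $q-1$ others.

If a line $L$ misses $u$, the $q-1$ lines through $u$ from the other partitions meet $L$ in distinct points. So $L$ has exactly one point not joined to $u$. Consequently, two points not joined to $u$ are not joined to each other. Thus "equal or not joined" is an equivalence relation with classes of size $q$.

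Adding these classes as lines puts every two points on exactly one line. The result is an affine plane of order $q$, which extends to a projective plane. Conversely, a projective plane gives an affine plane. Any $q$ of its parallel classes form an orthogonal array with $q^2=n$ rows, whose mixing array is not pure.

*Part 3.* Let $H$ be the subgroup of index $q$ in $\mathbb F_\ell^\times$. Index both features and latents by $(\mathbb F_\ell^2\setminus\{0\})/H$. Each of the $\ell+1$ one-dimensional subspaces contains $q$ classes, which we take as one polygon. Define
$$P_{[u],[v]}=\ell^{-1/2}\,\mathbf 1[u^\top v\in H].$$
Each row and each column has $\ell$ nonzero entries. Distinct columns in one polygon have disjoint supports. If $v,v'$ are linearly independent, exactly $|H|^2$ vectors $u$ have $u^\top v,u^\top v'\in H$. The corresponding columns therefore have inner product $|H|/\ell$, and (2) holds.

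Each row of $PA^\top$ is a unit vector whose largest inner product with a feature is $\ell^{-1/2}$. For larger $k$, take the direct sum of $P$ with an identity matrix. ∎

### A.3 Proofs Related to Section 4.3

Let $\mathbf 1_B$ be the indicator vector of a regular polygon $B$, so that $A\mathbf 1_B=0$.

*Proof of Theorem 3.* Let $W=PA^\top$. Since $W^\top W=\frac q{q-1}I$, the orthogonal projection onto $\ker W^\top$ is $\Pi=I-\frac{q-1}qWW^\top$, and $\operatorname{tr}\Pi=r$.

The vectors $s_B=P\mathbf 1_B$ satisfy $\|s_B\|^2=q$ and $W^\top s_B=A\mathbf 1_B=0$. Hence $r\ge1$, and
$$s_B(l)^2=\langle\Pi e_l,s_B\rangle^2\le q\,\Pi_{ll}.$$
By (6), $\max_i\sigma(w_l^\top a_i)=\max_Bs_B(l)$. Summing over $l$ and dividing by $\|W\|^2=kq$ gives $\mu\le r/k$.

A saturated array has one more row than the dimension spanned by its polygons, and it contributes exactly $q$ to the numerator of $\mu$. This gives the stated equality.

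If $r=1$, the $s_B$ are non-negative vectors of equal norm on one line. So they all equal one vector $s$, and $\Pi=ss^\top/q$. Also $\|w_l\|^2=ks_l^2$. Comparing the diagonals of the two formulas for $\Pi$ gives
$$s_l^2=\frac q{1+k(q-1)}=\frac q{n_m}.$$
Thus every row selects one feature from every polygon, always with the same weight. Condition (2) now says that the selections form an orthogonal array. ∎

*Proof of Corollary 1.* Let $W$ be perfect. Subtracting the equations $W^\top\sigma(\pm W)=\pm I$ gives $W^\top W=2I$, so $\|W\|^2=n$. By Theorems 1 and 3, the perfect SAEs are exactly those for which $\sqrt{n_m/2}\,W$ is an orthogonal array with symbols $\pm1$. Equivalently, its entries are $\pm1$ and its columns are orthogonal to each other and to $\mathbf 1$. Lemma 2 completes the proof. ∎

*Proof of Theorem 4.* Implied constants depend only on $q$ and $\lambda$. Put $\theta=n(1-S)$. Since $\mu\le1$, we may assume that $\theta$ is below a small constant, and in particular that $\theta\le1/2$.

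*Step 1: a competitor.* The numbers $k_t=(q^t-1)/(q-1)$ satisfy $k_1=1$ and $k_{t+1}=qk_t+1$. The greedy algorithm writes $k$ as a sum of them, using each at most $q$ times and so at most $q(1+\log_qk)\le r$ terms in total. Take the direct sum of the corresponding saturated arrays and pad it with zero rows. This gives a mixing array $P$ with $n_m$ rows.

Let $W^\circ=cPA^\top$, so that $W^{\circ\top}W^\circ\preceq2I$. Its residual is $(I-W^{\circ\top}DW^\circ)x_p$ for a diagonal $0/1$ matrix $D$. The residual therefore has norm at most $\|x_p\|$, and $\|x_p\|\le\|x\|$ by non-positive interference. Hence $\mathcal L_t(W^\circ)\le t\binom nt$, and
$$\sum_{t\ge2}\varepsilon^{t-1}\mathcal L_t(W^\circ)\le n\big(S^{-(n-1)}-1\big)\le2n\theta .$$

Now let $W$ be a global minimizer, and put $Z=\sigma(WA)$ and $E=c^2A-W^\top Z$. Comparing $W$ with $W^\circ$ and using (4) gives $\|E\|^2\le2n\theta$. The columns satisfy $\|Z_i\|^2=c^2-\langle a_i,E_i\rangle$. Therefore, for small $\theta$,
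$$\|Z_i\|\le1+\|E_i\|,\qquad c^2n/2\le\|Z\|^2\le2n. \tag{8}$$

*Step 2: few small singular values.* Put $\tau=\theta^{1/4}$. Let $u,v$ be left and right singular vectors of $W$ with singular value at most $\tau$. Then
$$c^2\le c^2\|A^\top v\|\le\|E^\top v\|+\tau\|Z^\top u\|.$$
Square this and sum over all such pairs in a singular value decomposition. Their number is $O(\|E\|^2+\tau^2\|Z\|^2)=O(n\sqrt\theta)$.

Let $\Pi$ project onto the orthogonal complement of the left singular vectors with singular value above $\tau$. Then $\operatorname{tr}\Pi\le r+O(n\sqrt\theta)$.

*Step 3: bounding the activations.* Put $s_B=Z\mathbf 1_B$. Since $W^\top s_B=-E\mathbf 1_B$,
$$\sum_B\|(I-\Pi)s_B\|^2\le q\|E\|^2/\tau^2=O(n\sqrt\theta).$$
Let $s_B'$ be $\Pi s_B$, shortened to length $q$ if it is longer. By (8), shortening moves it by at most $\sum_{i\in B}\|E_i\|$. Hence $\sum_B\|s_B-s'_B\|^2=O(n\sqrt\theta)$. As before, $s'_B(l)^2\le q^2\Pi_{ll}$. It follows that
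$$\sum_l\max_iZ_{li}^2\le\sum_l\max_Bs_B(l)^2\le2q^2\operatorname{tr}\Pi+2\sum_B\|s_B-s_B'\|^2=O(r+n\sqrt\theta).$$
By (3) and (8), $\|W\|^2\ge c^2n/2$. Dividing proves the theorem. ∎

### A.4 Proofs Related to Section 4.4

Let $W$ be perfect and $y=\xi a_i+\xi'a_j$. Put $U=\xi Wa_i$ and $V=\xi'Wa_j$. Since $y=W^\top(\sigma(U)+\sigma(V))$, the residual is
$$y-W^\top\sigma(Wy)=W^\top\delta,\qquad \delta_l=\min(|U_l|,|V_l|)\,\mathbf 1[U_lV_l<0]. \tag{9}$$

*Proof of Theorem 5.* Expansion (1) also holds for the weighted loss. It suffices to find a perfect $W^\circ$ with $n$ rows and $\mathcal L_2(W^\circ)<\mathcal L_2(A^\top)$. Indeed, the normalized loss of $W^\circ$ is $\varepsilon\mathcal L_2(W^\circ)+O(\varepsilon^2)$, while that of any $W$ is at least $\varepsilon\mathcal L_2(W)$. The conclusion then follows because $\mathcal L_2$ is continuous and invariant under row permutations.

Put $M=\mathbb E\min(\xi,\xi')^2$. By (9), the unweighted error of the ground truth on a pair with inner product $-t$ is
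$$\psi(t)=\mathbb E[\alpha^2+\beta^2-2t\alpha\beta],\qquad \alpha=\min(\xi,t\xi'),\quad\beta=\min(\xi',t\xi).$$
Dominated convergence gives $\psi(t)/t^2\to2$ as $t\to0$. Also $\psi(1/2)\ge\mathbb E\alpha\beta\ge M/4$. Both competitors below are direct sums, so pairs from different summands contribute no error.

*(a)* The ground truth has no error on digons. Hence $\mathcal L_2(A^\top)=2d\,\psi(d^{-1/2})\to4$ as $d\to\infty$.

On the three digons, use four latents: the vectors $(\pm1,\pm1,\pm1)/\sqrt2$ with an even number of minus signs. They come from an orthogonal array, so they are perfect. An antipodal pair produces a non-negative multiple of one feature, and so has no error. For each of the 12 orthogonal pairs, $\delta$ equals $\min(\xi,\xi')/\sqrt2$ on two rows and vanishes on the others. The sum of these two rows has norm $\sqrt2$, so the total error is $12M$.

On each large polygon, put $u=\mathbf 1/\sqrt d$. The projections of $e_1,\dots,e_d$ onto $u^\perp$ form a regular $d$-gon scaled by $\sqrt{1-1/d}$. Use its $d$ unit vertices together with $\pm u$. The latents $\pm u$ reproduce the component along $u$ exactly. So this SAE is perfect, and its pair error is
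$$\binom d2\Big(1-\frac1d\Big)\psi\Big(\frac1{d-1}\Big)\to1 .$$
Altogether we used $4+2(d+2)=n$ latents, and $\mathcal L_2(W^\circ)\to12M+2<4$.

*(b)* On the eight dimensions of the triangles, use the 16 signed coordinate vectors, which reconstruct every input. On the five 4-gons, use the saturated array with 16 rows. This makes $32=n$ latents.

Relative to the ground truth, we save $12\psi(1/2)\ge3M$ on the triangles. By (7), pairs within one 4-gon are unaffected.

There remain 160 pairs from different 4-gons. For each, $\delta$ has three entries $\frac12\min(\xi,\xi'/3)$, three entries $\frac12\min(\xi',\xi/3)$, and no others. The squared operator norm of this summand is $4/3$, so
$$\|W^{\circ\top}\delta\|^2\le\tfrac43\cdot\tfrac34\big(1+\tfrac19\big)\min(\xi,\xi')^2 .$$
The added weighted error is at most $\frac{1600}9\gamma^2M\le\frac{25}9M<3M$. ∎

*Proof of Theorem 6.* By Theorem 1 and Lemma 2, each element of $\mathcal M_\lambda$ is $cPA^\top$, where $P$ minimizes $\mathcal L_2(cPA^\top)$ among mixing arrays with $n_m$ rows. Pure arrays are available because $n_m\ge n$.

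For $i,j$ in different blocks, let $R_{ij}$ be the residual (9) of $PA^\top$, and put $D_{ij}=\mathbb E\langle y,R_{ij}\rangle$. The residual of $cPA^\top$ is $(1-c^2)y+c^2R_{ij}$. By (7), the error on pairs within a block does not depend on $P$. Hence
$$\mathcal L_2(cPA^\top)=K(c)+2c^2(1-c^2)\sum D_{ij}+c^4\sum\mathbb E\|R_{ij}\|^2, \tag{10}$$
where $K(c)$ is independent of $P$ and the sums run over pairs from different blocks. If two blocks share no row, then $R_{ij}=0$ for all their pairs by (9). In particular, both sums vanish for pure arrays.

We claim that if polygons $B,B'$ share a row and are not both digons, then
$$\sum_{i\in B,\,j\in B'}h_ih'_jD_{ij}>0,\qquad h=h_B,\quad h'=h_{B'}. \tag{11}$$

For $s,t\ge0$, define
$$f(s,t)=\mathbb E\big[(s\xi-t\xi')\min(s\xi,t\xi')\big].$$
Exchanging $\xi$ and $\xi'$ gives $f(s,t)=-f(t,s)$. For fixed $\alpha>0$, the function $\beta\mapsto(\alpha-\beta)\min(\alpha,\beta)/\beta$ equals $\alpha-\beta$ on $(0,\alpha]$ and $\alpha^2/\beta-\alpha$ on $[\alpha,\infty)$. It is therefore strictly decreasing. So for $s,t>0$ and $\rho\in[0,1]$,
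$$f(s,\rho t)\ge\rho f(s,t),\quad\text{strictly if }0<\rho<1. \tag{12}$$

By (9), $D_{ij}=\sum_l\mathbb E[(U_l+V_l)\delta_l]$, and only rows shared by $B$ and $B'$ contribute. Suppose such a row of $P$ has entries $s>0$ at $i_0\in B$ and $t>0$ at $j_0\in B'$. Then $U_l=s\xi G_{i_0i}$ and $V_l=t\xi'G_{j_0j}$. These can have opposite signs only when exactly one of $i=i_0$ and $j=j_0$ holds. The contribution of this row to (11) is therefore
$$h_{i_0}\sum_{j\ne j_0}h'_j\,f(s,|G_{j_0j}|t)+h'_{j_0}\sum_{i\ne i_0}h_i\,f(t,|G_{i_0i}|s).$$
Since $Gh=0$, we have $\sum_{i\ne i_0}|G_{i_0i}|h_i=h_{i_0}$, and likewise for $h'$. By (12), the contribution is at least
$$h_{i_0}h'_{j_0}\big(f(s,t)+f(t,s)\big)=0 .$$
By Lemma 1, every feature of a polygon other than a digon has a neighbor with $0<|G_{ij}|<1$. So the inequality is strict, which proves (11).

Now let $P$ be a mixing array that is not pure. Some two polygons share a row, and by assumption no two polygons are both digons.

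If all polygons are regular, each $h_B$ is constant on $B$, and (11) gives $\sum D_{ij}>0$. By (10), $P$ is strictly worse than a pure array for every $c\in(0,1)$. This proves part 2.

In general, (11) shows that some $\mathbb E\|R_{ij}\|^2$ is positive. So at $c=1$, the minimizers of (10) are exactly the pure arrays. The mixing arrays with $n_m$ rows form a compact set, and (10) is jointly continuous in $(c,P)$. Hence limit points of its minimizers as $c\to1$ minimize it at $c=1$. This proves part 1. ∎
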